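\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sS}{\mathsf{S}}

\begin{document}
\title{Sample-wise Drift Control with Randomized Neural Networks:\\ the Sharp Complexity Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the cost of learning a near-optimal feedback control grows with the dimension $d$. The state starts at the origin, has unit additive noise and a bounded nonlinear drift, and is steered up to time $T$, at quadratic cost, through a matrix of norm at most one. The running and terminal costs are smooth and need not be convex. The terminal cost is $L$-Lipschitz, and the drift and the first two derivatives of all data are bounded independently of $d$. We prove that, in the worst case over this class, the number of evaluations of the data needed to learn an $\eps$-optimal controller and the number of bits needed to store one are both
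\[
d^{\,(1+o(1))\,L^2T/(2\eps)},
\]
where $d\to\infty$ first and then $\eps\to0$. The upper bound is attained, in expectation, by a variant of a method of Sun and Bao: one hidden $\tanh$ layer with frozen Gaussian weights and clipped output, trained by stochastic gradient steps with the sample-wise adjoint of the Stochastic Maximum Principle. The bound includes the optimization error, and the running time is polynomial in $d$ at every fixed accuracy. The lower bounds hold for all architectures and training methods. When the control enters a uniformly elliptic diffusion coefficient, with the analogous bounds in operator norm, we give an example that needs $\exp(cd^{1/3})$ bits at every fixed accuracy.
\end{abstract}

\section{Introduction}
Stochastic optimal control (SOC) problems in high dimension are often solved by representing the feedback with a neural network and training it on simulated trajectories \cite{HE,EHJ}. The Stochastic Maximum Principle (SMP) gives an inexpensive training signal. If the conditional expectations are removed from the discretized adjoint equation, one forward path and one backward path give an unbiased sample of the gradient \cite{ABCS}. Sun and Bao \cite{SB} analyse a batch version of this scheme for deterministic controls and a strongly convex cost functional. They then use it outside that theory, on the Hamilton--Jacobi--Bellman (HJB) equation
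\begin{equation}\label{hjb_intro}
\partial_t v+\Delta v-\lambda|\nabla v|^2=0,\qquad v(T,\cdot)=g,
\end{equation}
with $d=100$. Their feedback at each time step is a randomized neural network: the hidden weights are drawn from a Gaussian law and never trained.

This experiment raises three questions. Does the training approach the global optimum, although the loss is not convex? Can features that are drawn without looking at the problem avoid an exponential dependence on $d$? How much would be gained by training the hidden layer, by adding depth, or by another method altogether?

Earlier work treats parts of these questions. Approximation bounds for HJB equations that are polynomial in $d$ use structure in the data, such as approximability by small networks \cite{GH} or membership of a Barron space \cite{FL,JW}. Gonon \cite{Go} gives a full error analysis of random features for linear Kolmogorov equations, where training is a convex regression. Error estimates for neural feedback laws are given in \cite{BCSW}, and He, Filipovi\'c and Gonon \cite{HFG} analyse random feature policies under a regularity condition on the benchmark policies. Convergence of policy gradient methods is proved in function space in \cite{RSZ,ZL}, and global optimality for discrete-time policy classes with a closure or realizability property in \cite{BR}. Regression on the sample-wise adjoint is also known as lean adjoint matching \cite{DDKC}. Its critical points in function space are characterized in \cite{DH,ZFS}, and \cite{ZFS} implements it with randomized networks. We know of no earlier bound for a trained feedback network that is polynomial in $d$ under derivative bounds alone, and of no matching lower bound.

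We answer the three questions, in the worst case, for the drift control problems of Assumption \ref{ass}. These have additive noise, a fixed initial state, quadratic control cost, an $L$-Lipschitz terminal cost, and dimension-free bounds on the drift and on two derivatives of the data. Our results are the following.
\begin{enumerate}
\item For odd $q\ge5$, a randomized network of width $d^{q+1}$ with clipped output, trained on $d^{q+1}$ trajectories, has expected suboptimality at most
\[
(1+\kappa_q)\frac{L^2T}{2q}+C_q\,d^{-1/4},\qquad \kappa_q\to0\ \text{ as } q\to\infty
\]
(Theorem \ref{thm_upper}). This covers the approximation, sampling, optimization and time discretization errors. No convexity, Barron or low-dimensional structure is assumed.
\item For $q\ge2$, $\eps<L^2T/(2q)$ and large $d$, every method needs $cd^{q-2}$ evaluations of the data and their first derivatives to reach accuracy $\eps$ on the whole class, and every way of storing the controller needs $cd^q$ bits (Theorem \ref{thm_lower}). The optimal exponent of $d$ is therefore asymptotic to $L^2T/(2\eps)$ as $\eps\to0$, and the randomized network attains it, including the constant (Theorem \ref{thm_sharp}). For \eqref{hjb_intro} the exponent is asymptotic to $\lambda L^2T/\eps$.
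\item Polynomial dependence on $d$ can fail when the diffusion is controlled. We give an affine coefficient with $I\preceq\sigma(u)\preceq2I$, which is $1$-Lipschitz in operator norm, for which $\exp(cd^{1/3})$ bits are needed at every fixed accuracy (Theorem \ref{thm_diffusion}).
\end{enumerate}

The constant can be anticipated. Under the Gaussian law, the part of the optimal feedback at time $t$ with Hermite degree above $q$ has norm at most about $L(t/T)^{q/2}$. Losing it costs $\frac12\int_0^TL^2(t/T)^q\,dt\approx L^2T/(2q)$. Two things stand between this calculation and a proof. The state is not Gaussian, and its law changes during training. Also, the training signal is biased until the later layers are correct. Lemma \ref{lem_weight} and Theorem \ref{thm_oracle} show that neither effect changes the leading constant.

Several ingredients come from elsewhere. Learning by Hermite truncation goes back at least to \cite{KOS}. The closest static counterpart of our result is the work of Bizeul and Klartag \cite{BK} on the entropy and regression of Lipschitz functions in high dimension. The correspondence between about $d^q$ random features \cite{RR} and polynomials of degree $q$ is due to \cite{GMMM}. The first step of our training analysis combines the regret bound of \cite{Zi}, the treatment of a monotone output map in \cite{KKKS}, and the use of regret along the learner's own trajectories in \cite{RGB}. The backward propagation of errors is in the spirit of \cite{BZ,BR}.

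Section 2 sets up the problem and the two measures of complexity. Section 3 states the algorithm, and Section 4 proves its convergence. Section 5 constructs the examples that give the lower bounds. Section 6 concludes, and two auxiliary proofs are in the appendix.

\section{Review of the SOC problem and the SMP}
Let $W$ be a $d$-dimensional Brownian motion, and let $\mathcal U$ be the set of progressively measurable $\bR^d$-valued processes with $\E\int_0^T|u_t|^2dt<\infty$. We consider
\begin{align}
dX_t&=\big(b(X_t)+Bu_t\big)\,dt+dW_t,\qquad X_0=0,\label{sde}\\
J(u)&=\E\Big[\int_0^T\Big(f(X_t)+\tfrac12|u_t|^2\Big)dt+g(X_T)\Big],\qquad J^*=\inf_{u\in\mathcal U}J(u).
\end{align}
We write $|\cdot|$ for Euclidean and Frobenius norms, and $\|\cdot\|$ for the operator norm of a linear or multilinear map. The numbers $T,L,A>0$ are fixed throughout.

\begin{assumption}\label{ass}
The matrix $B\in\bR^{d\times d}$ satisfies $\|B\|\le1$. The functions $b,f,g$ are smooth, each of their derivatives of order at least one is bounded, and on $\bR^d$
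\[
|\nabla g|\le L,\qquad |b|,\ \|Db\|,\ \|D^2b\|,\ |\nabla f|,\ \|D^2f\|,\ \|D^2g\|\le A .
\]
\end{assumption}

We denote this class of problems by $\cP_d$ and put $R=(L+AT)e^{AT}$. The letter $C$ denotes constants that depend only on $T,L,A$, and $C_q$ may also depend on $q$. Neither depends on $d$.

\subsection{The adjoint equation and the optimal feedback}
The Hamiltonian is $H(x,y,z,u)=(b(x)+Bu)\cdot y+\operatorname{tr}z+f(x)+\frac12|u|^2$, and the adjoint equation is
\[
dY_t=-\big(Db(X_t)^TY_t+\nabla f(X_t)\big)dt+Z_t\,dW_t,\qquad Y_T=\nabla g(X_T).
\]
Thus $\partial_uH=u+B^Ty$, and $H$ is minimized at $u=-B^Ty$. The HJB equation is
\begin{equation}\label{hjb}
\partial_tV+\tfrac12\Delta V+f+b\cdot\nabla V-\tfrac12|B^T\nabla V|^2=0,\qquad V(T,\cdot)=g .
\end{equation}
Let $P_t\varphi(x)=\E\varphi(x+W_t)$. The next proposition is standard. We prove it in the appendix to show that its constants do not depend on $d$.

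\begin{proposition}\label{prop_hjb}
Under Assumption \ref{ass}, equation \eqref{hjb} has a classical solution whose gradient $v=\nabla V$ is of class $C^{1,2}$ with bounded derivatives. Put $u^*=-B^Tv$ and $S=\nabla f+Db^Tv+Dv\,(b+Bu^*)$. Then $\partial_tv+\frac12\Delta v+S=0$, and
\begin{gather}
v(t,\cdot)=P_{T-t}\nabla g+\int_t^TP_{s-t}S(s,\cdot)\,ds,\label{mild}\\
|v|\le R,\qquad \|Dv\|+|S|\le C,\qquad |v(t,x)-v(s,y)|\le C\big(|x-y|+\sqrt{d|t-s|}\big).\label{vbounds}
\end{gather}
Moreover $J^*=V(0,0)$, and every $u\in\mathcal U$ satisfies
\begin{equation}\label{gap}
J(u)-J^*=\frac12\,\E\int_0^T|u_t-u^*(t,X_t)|^2dt .
\end{equation}
\end{proposition}

\subsection{Two measures of complexity}
Let $h=T/N$ and $t_n=nh$. A \emph{sampled feedback} is a family $\pi=(\pi_n)_{n<N}$ of Borel maps. It acts on the exact dynamics \eqref{sde} by $u_t=\pi_n(X_{t_n})$ for $t\in[t_n,t_{n+1})$, and we write $J(\pi)$ for its cost. A \emph{controller} is an element of $\mathcal U$, or a sampled feedback that generates one. It is \emph{$\eps$-optimal} if its cost is at most $J^*+\eps$.

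A \emph{learning method} knows $T,L,A$ and $B$. It queries the values and first derivatives of $b,f,g$ at points that it chooses adaptively, possibly at random, and then returns a controller. We require only that these operations be measurable. We define:
\begin{enumerate}[i.]
\item $\sQ(d,\eps)$, the least number of queries with which some learning method achieves $\E[J-J^*]\le\eps$ on every problem in $\cP_d$;
\item $\sS(d,\eps)$, the least value of $\log_2\#\mathcal C$ over all sets $\mathcal C$ of controllers that contain an $\eps$-optimal controller for every problem in $\cP_d$.
\end{enumerate}
Thus $\sS$ is the number of bits needed to store the controller, in the best possible architecture. In both definitions the finished controller runs without further access to the cost functions. Monte Carlo methods that consult $g$ again at each visited state perform a different task.

\section{The algorithm}
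Draw independent vectors $\omega_1,\dots,\omega_m$ from the standard Gaussian law on $\bR^{d+1}$, and set
\[
\hat x=(x/\sqrt d,\,1)\in\bR^{d+1},\qquad \phi(x)=m^{-1/2}\big(\tanh(\omega_i\cdot\hat x)\big)_{i\le m}.
\]
Then $|\phi|\le1$. Let $\Pi$ be the projection onto the closed ball of radius $R$ about the origin of $\bR^d$. The feedback at time $t_n$ is
\[
\pi^\theta_n(x)=\Pi\big(\theta_n\phi(x)\big),\qquad \theta_n\in\bR^{d\times m},
\]
and only the matrices $\theta_n$ are trained. With $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, one sample consists of
\begin{align}
u_n&=\pi_n^\theta(X_n),\qquad X_{n+1}=X_n+h\big(b(X_n)+Bu_n\big)+\Delta W_n,\qquad X_0=0,\label{x_sch}\\
Y_n&=Y_{n+1}+h\big(Db(X_n)^TY_{n+1}+\nabla f(X_n)\big),\qquad Y_N=\nabla g(X_N).\label{y_sch}
\end{align}
Since $|Y_n|\le(1+Ah)|Y_{n+1}|+Ah$, every sample satisfies $|Y_n|\le R$.

\begin{algorithm}[h]
\caption{Batch sample-wise training of a randomized feedback network.}\label{alg}
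\begin{algorithmic}[1]
\REQUIRE The width $m$, the number of time steps $N$, the number of iterations $K$, the batch size $M$ and the learning rate $\eta$. Draw the hidden weights and set $\theta^0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE Simulate $M$ new independent samples $(X^i,u^i,Y^i)$ of \eqref{x_sch}--\eqref{y_sch} with $\theta=\theta^k$.
\STATE For each $n<N$, set $\displaystyle\theta_n^{k+1}=\theta_n^k-\frac{\eta}{M}\sum_{i=1}^M\big(u_n^i+B^TY^i_{n+1}\big)\,\phi(X_n^i)^T$.
\ENDFOR
\RETURN $\hat\pi=\pi^{\hat\theta}$, where $\hat\theta$ is drawn uniformly from $\theta^0,\dots,\theta^{K-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The vector $u_n+B^TY_{n+1}$ is the sample of $\partial_uH$. It is also the difference between $u_n$ and the sample-wise minimizer of $H$. For this Hamiltonian the projection algorithm and the damped contraction of \cite{SB} therefore have the same form, and Algorithm \ref{alg} is a feedback version of both. It differs from the network experiment of \cite[Section 5.3]{SB} in two substantive ways. The output is clipped, and the adjoint \eqref{y_sch} contains no derivative of the network, as in \cite{DDKC,ZFS}.
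\end{remark}

\section{Proof of convergence}
We first collect some Gaussian facts; see \cite{Ja}. Let $\gamma$ be the standard Gaussian measure on $\bR^d$, and let $\|\cdot\|_p$ be the norm of $L^p(\gamma)$. A scalar or vector valued $F\in L^2(\gamma)$ has an orthogonal decomposition $F=\sum_{j\ge0}F_j$ by Hermite degree. For a bounded function $\mu$ we put $\mu(\cN)F=\sum_j\mu(j)F_j$. If $\zeta,\zeta'$ are independent with law $\gamma$ and $\zeta^s=e^{-s}\zeta+\sqrt{1-e^{-2s}}\,\zeta'$, then Mehler's formula reads
\begin{equation}\label{mehler}
(e^{-s\cN}F)(\zeta)=\E[F(\zeta^s)\mid\zeta].
\end{equation}
In particular,
\begin{equation}\label{heat_hermite}
(P_{s-t}F)(\sqrt t\,\cdot)=\sum_{j\ge0}(t/s)^{j/2}\,\big(F(\sqrt s\,\cdot)\big)_j,\qquad 0<t\le s .
\end{equation}
A polynomial $F$ of degree at most $q$ satisfies $\sum_i\|\partial_iF\|_2^2\le q\|F\|_2^2$ and $\|F\|_4\le C_q\|F\|_2$.

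Let $\cM_n$ be the set of laws of $X_n$ over all chains $X_{l+1}=X_l+h\beta_l(X_l)+\Delta W_l$, $X_0=0$, with Borel drifts $|\beta_l|\le A+R$. It contains every law that occurs during training. The following proposition is proved in the appendix.

\begin{proposition}\label{prop_density}
Let $n\ge1$ and let $X_n$ have a law in $\cM_n$. Then $X_n/\sqrt{t_n}$ has a density $\varrho$ with respect to $\gamma$, and
\[
\|\varrho\|_4\le C,\qquad \E|\varrho(\zeta)-\varrho(\zeta^s)|^2\le C\sqrt s\quad\text{for all }s>0 .
\]
\end{proposition}

These densities are unbounded, so a polynomial approximation in $L^2(\gamma)$ need not be accurate in $L^2(\varrho\gamma)$. Clipping will allow us to measure errors by the Huber loss
\begin{equation}\label{huber}
\ell(y)=\max_{0\le r\le2R}(2ry-r^2)=\begin{cases}y^2,&0\le y\le2R,\\ 4Ry-4R^2,&y>2R.\end{cases}
\end{equation}
For a Borel map $\varphi:\bR^d\to\bR^d$, put
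\[
[\varphi]_n=\sup_{\nu\in\cM_n}\Big(\int\ell(|\varphi|)\,d\nu\Big)^{1/2}.
\]
The function $\sqrt\ell$ is increasing and concave and vanishes at zero. Hence it is subadditive, and $[\,\cdot\,]_n$ satisfies the triangle inequality. Also $\ell(y)\le\min(y^2,4Ry)\le2\sqrt R\,y^{3/2}$. H\"older's inequality and Proposition \ref{prop_density} then give
\begin{equation}\label{crude}
[\varphi]_n\le C\,\|\varphi(\sqrt{t_n}\,\cdot)\|_2^{3/4},\qquad n\ge1 .
\end{equation}

\subsection{The training error}
The first theorem compares the trained network with any fixed network. Sums over $n$ run from $0$ to $N-1$.

\begin{theorem}\label{thm_oracle}
Let Assumption \ref{ass} hold, and fix the hidden weights. For arbitrary matrices $\theta_n^\circ\in\bR^{d\times m}$, put
\[
a_n=\big[\theta_n^\circ\phi-u^*(t_n,\cdot)\big]_n+r_n,\qquad r_n=\Big(\frac{|\theta_n^\circ|^2}{\eta K}+4R^2\eta\Big)^{1/2}.
\]
Then for every batch size $M\ge1$ the output of Algorithm \ref{alg} satisfies
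\begin{equation}\label{oracle}
\big(2\,\E[J(\hat\pi)-J^*]\big)^{1/2}\le\Big(\sum_nh\,a_n^2\Big)^{1/2}+C\sum_nh\,a_n+C(dh)^{1/4}.
\end{equation}
\end{theorem}

\begin{remark}
The first term has constant one. The Gronwall constant multiplies only the $L^1$ norm of $a$ in time, which is of lower order when the errors concentrate on a short interval.
\end{remark}

\begin{proof}
By \eqref{gap} the left side is at most $2R\sqrt T$, so we may assume $dh\le1$. Let $(X,u,Y)$ be a sample of \eqref{x_sch}--\eqref{y_sch} with $\theta=\hat\theta$ and a new Brownian motion. Write $\E_n$ for the expectation given $\hat\theta$ and $(W_t)_{t\le t_n}$, and $\|\cdot\|_{L^2}$ for the norm on the whole probability space. Define
\[
\delta_n=u_n-u^*(t_n,X_n),\qquad e_n=\E_nY_n-v(t_n,X_n),\qquad \bar e_n=\E_nY_{n+1}-v(t_n,X_n).
\]
Let $G_n=u_n+B^TY_{n+1}$. Then $|G_n|\le2R$, and $\bar G_n:=\E_nG_n=\delta_n+B^T\bar e_n$.

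\emph{Step 1: one layer.} Expanding the square in the update gives
\[
|\theta_n^{k+1}-\theta_n^\circ|^2\le|\theta_n^k-\theta_n^\circ|^2-\frac{2\eta}M\sum_{i=1}^M\big(u_n^i+B^TY_{n+1}^i\big)\cdot(\theta_n^k-\theta_n^\circ)\phi(X_n^i)+4R^2\eta^2 .
\]
Take expectations and sum over $k$. With $w_n=\hat\theta_n\phi(X_n)$ and $w_n^\circ=\theta_n^\circ\phi(X_n)$, we obtain
\[
2\,\E\big[G_n\cdot(w_n-w_n^\circ)\big]\le r_n^2 .
\]
The point $-B^TY_{n+1}$ lies in the ball of radius $R$, and $u_n=\Pi w_n$. The variational inequality for the projection therefore gives $G_n\cdot(w_n-u_n)\ge0$. Hence $2\,\E[\bar G_n\cdot(u_n-w_n^\circ)]\le r_n^2$.

Put $\rho_n=w_n^\circ-u^*(t_n,X_n)$, so that $u_n-w_n^\circ=\bar G_n-B^T\bar e_n-\rho_n$. By \eqref{huber} we have $2|\bar G_n||\rho_n|\le|\bar G_n|^2+\ell(|\rho_n|)$. Given $\hat\theta$, the law of $X_n$ belongs to $\cM_n$. It follows that
\[
\|\bar G_n\|_{L^2}^2\le2\|\bar G_n\|_{L^2}\|\bar e_n\|_{L^2}+a_n^2 .
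\]
Thus $\|\bar G_n\|_{L^2}\le2\|\bar e_n\|_{L^2}+a_n$, and
\begin{equation}\label{layer}
\|\delta_n\|_{L^2}\le a_n+3\|\bar e_n\|_{L^2}.
\end{equation}

\emph{Step 2: the bias of the adjoint.} For $t\in[t_n,t_{n+1}]$, let $\bar X_t=X_n+(t-t_n)(b(X_n)+Bu_n)+W_t-W_{t_n}$. Then $\E_n|\bar X_t-X_n|^2\le Cdh$. Put $I_n=\E_nv(t_{n+1},X_{n+1})-v(t_n,X_n)$. By It\^o's formula and the equation for $v$,
\[
I_n=\E_n\int_{t_n}^{t_{n+1}}\Big(-\nabla f-Db^Tv+Dv\,\big(b(X_n)-b+B(u_n-u^*)\big)\Big)dt,
\]
where functions without an argument are evaluated at $(t,\bar X_t)$. Assumption \ref{ass} and \eqref{vbounds} give $|I_n|\le Ch$ and
\[
\big|I_n+h\nabla f(X_n)+hDb(X_n)^Tv(t_n,X_n)\big|\le Ch\big(|\delta_n|+\sqrt{dh}\big).
\]
Now $\bar e_n=\E_ne_{n+1}+I_n$, so $\|\bar e_n\|_{L^2}\le\|e_{n+1}\|_{L^2}+Ch$. By \eqref{y_sch},
\[
e_n=\E_ne_{n+1}+hDb(X_n)^T\bar e_n+\big(I_n+h\nabla f(X_n)+hDb(X_n)^Tv(t_n,X_n)\big).
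\]
Taking norms and inserting \eqref{layer}, we find
\[
\|e_n\|_{L^2}\le(1+Ch)\|e_{n+1}\|_{L^2}+Ch\big(a_n+\sqrt{dh}\big),\qquad e_N=0 .
\]
The discrete Gronwall inequality and \eqref{layer} yield
\begin{equation}\label{delta_bound}
\|\delta_n\|_{L^2}\le a_n+C\sum_lh\,a_l+C\sqrt{dh}.
\end{equation}

\emph{Step 3: the exact dynamics.} Fix $\hat\theta$. For a continuous path $x$, let
\[
\Phi(x)=\sum_n\int_{t_n}^{t_{n+1}}|\hat\pi_n(x_{t_n})-u^*(t,x_t)|^2dt\le4R^2T .
\]
By \eqref{gap}, $2(J(\hat\pi)-J^*)$ is the expectation of $\Phi$ along the exact closed-loop process. As functionals of the path, the drifts of that process and of $\bar X$ are bounded and differ by $b(x_t)-b(x_{t_n})$. By Girsanov's theorem, the law of $\bar X$ has relative entropy at most $Cdh$ with respect to the exact law. By Pinsker's inequality, the two expectations of $\Phi$ differ by at most $C\sqrt{dh}$. Averaging over $\hat\theta$ and using \eqref{vbounds} once more,
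\[
2\,\E[J(\hat\pi)-J^*]\le\E\Phi(\bar X)+C\sqrt{dh}\le\sum_nh\|\delta_n\|_{L^2}^2+C\sqrt{dh}.
\]
Now \eqref{delta_bound} and Minkowski's inequality give \eqref{oracle}.
\end{proof}

\subsection{Polynomial approximation under controlled laws}
Estimate \eqref{crude} loses a constant that depends on the drift. The next lemma avoids this loss for multipliers that vary slowly with the degree. Such multipliers almost commute with multiplication by the square root of the density, once the density is truncated.

\begin{lemma}\label{lem_weight}
Let $\mathfrak M$ be a compact subset of $C_0([0,\infty))$, and let $\kappa>0$. There is $q_0=q_0(\mathfrak M,\kappa,T,L,A)$ with the following property. If $q\ge q_0$, $\mu\in\mathfrak M$, $F:\bR^d\to\bR^d$ is Borel with $|F|\le L$, and $\varrho$ is any density from Proposition \ref{prop_density}, then
\[
\int\ell\big(|\mu(\cN/q)F|\big)\,\varrho\,d\gamma\le L^2\sup|\mu|^2+\kappa .
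\]
\end{lemma}

\begin{proof}
Write $\varphi=\mu(\cN/q)F$, so that $\|\varphi\|_2\le L\sup|\mu|$. For $\Lambda\ge1$, put $\psi=\sqrt{\min(\varrho,\Lambda)}$. Then $\|\psi\|_2\le1$ and $0\le\varrho-\psi^2\le\varrho^2/\Lambda$. Since $\ell(y)\le\min(y^2,4Ry)$,
\begin{equation}\label{split}
\int\ell(|\varphi|)\varrho\,d\gamma\le\|\psi\varphi\|_2^2+\frac{4R}{\Lambda}\|\varrho\|_4^2\,\|\varphi\|_2\le\|\psi\varphi\|_2^2+\frac{C\sup|\mu|}{\Lambda}.
\end{equation}
By \eqref{mehler},
\[
\big(\psi\,e^{-s\cN}F-e^{-s\cN}(\psi F)\big)(\zeta)=\E\big[(\psi(\zeta)-\psi(\zeta^s))F(\zeta^s)\mid\zeta\big].
\]
We have $|\psi(\zeta)-\psi(\zeta^s)|^2\le|\varrho(\zeta)-\varrho(\zeta^s)|$. So by Proposition \ref{prop_density} this commutator has $L^2$ norm at most $Cs^{1/8}$.

Let $\iota>0$. By the Stone--Weierstrass theorem and compactness, there are $l_0$ and $c_0$, depending only on $\mathfrak M$ and $\iota$, such that each $\mu\in\mathfrak M$ is within $\iota$, uniformly on $[0,\infty)$, of a function $\sum_{l=1}^{l_0}c_le^{-ly}$ with $\sum_l|c_l|\le c_0$. Since $\psi\le\sqrt\Lambda$, we get
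\[
\|\psi\varphi-\mu(\cN/q)(\psi F)\|_2\le2\iota L\sqrt\Lambda+Cc_0(l_0/q)^{1/8}.
\]
Moreover $\|\mu(\cN/q)(\psi F)\|_2\le\sup|\mu|\,\|\psi F\|_2\le L\sup|\mu|$. Insert these bounds in \eqref{split}, and choose first $\Lambda$ large, then $\iota$ small, and then $q_0$ large.
\end{proof}

\begin{lemma}\label{lem_poly}
There are numbers $\kappa'_q\to0$, depending only on $q,T,L,A$, with the following property. Under Assumption \ref{ass}, if $q\ge4$ and $N\ge q^2$, there are polynomial maps $Q_n:\bR^d\to\bR^d$ of degree at most $q$ such that $Q_n=0$ for $t_n<T/q^2$, $\|Q_n(\sqrt{t_n}\,\cdot)\|_2\le C$, and the errors $\alpha_n=[Q_n-u^*(t_n,\cdot)]_n$ satisfy
\begin{equation}\label{poly_bounds}
\sum_nh\,\alpha_n^2\le(1+\kappa_q')\frac{L^2T}{q},\qquad\sum_nh\,\alpha_n\le Cq^{-3/4}.
\end{equation}
\end{lemma}

\begin{proof}
The indices with $t_n<T/q^2$ have $\alpha_n\le R$, and they contribute at most $C/q^2$ to either sum. Now let $t=t_n\ge T/q^2$. Put $\lambda=\frac q2\log(T/t)>0$ and $F=-B^T\nabla g(\sqrt T\,\cdot)$, so that $|F|\le L$. By \eqref{mild} and \eqref{heat_hermite},
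\[
u^*(t,\sqrt t\,\cdot)=\sum_{j\ge0}e^{-\lambda j/q}F_j+E,\qquad E=-B^T\int_t^T(P_{s-t}S(s,\cdot))(\sqrt t\,\cdot)\,ds .
\]
Since $|S|\le C$, we have $\|E\|_2\le C$ and
\[
\Big\|\sum_{j>q}E_j\Big\|_2\le C\int_t^T(t/s)^{q/2}ds\le\frac Cq .
\]
Define $Q_n$ by
\[
Q_n(\sqrt t\,\cdot)=\sum_{j\le q}\Big(\big(e^{-\lambda j/q}-e^{-\lambda}\big)F_j+E_j\Big).
\]
This function has $L^2(\gamma)$ norm at most $C$, and
\begin{equation}\label{residual}
u^*(t,\sqrt t\,\cdot)-Q_n(\sqrt t\,\cdot)=\mu_\lambda(\cN/q)F+\sum_{j>q}E_j,\qquad\mu_\lambda(y)=e^{-\lambda\max(y,1)} .
\end{equation}
We have $\sup|\mu_\lambda|=e^{-\lambda}=(t/T)^{q/2}$. So \eqref{crude} gives
\begin{equation}\label{alpha_crude}
\alpha_n\le C\big(e^{-3\lambda/4}+q^{-3/4}\big).
\end{equation}
For $r>0$, comparison with the integral gives $\sum_nh(t_n/T)^r\le T/r$. This proves the second bound in \eqref{poly_bounds}.

For the first bound, fix $\lambda_0\in(0,1)$. Since $T-t\le2\lambda T/q$, the indices with $\lambda\le y$ have total step length at most $2yT/q$. We distinguish three ranges.
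\begin{enumerate}[i.]
\item By \eqref{alpha_crude}, the indices with $\lambda<\lambda_0$ contribute at most $C\lambda_0/q$.
\item If $\lambda>1/\lambda_0$, then $e^{-3\lambda/2}\le2\lambda_0(t/T)^{q/2}$. By \eqref{alpha_crude}, these indices contribute at most $C\lambda_0/q+Cq^{-3/2}$.
\item The set $\{\mu_\lambda:\lambda_0\le\lambda\le1/\lambda_0\}$ is compact in $C_0([0,\infty))$. Apply Lemma \ref{lem_weight} to the first term of \eqref{residual} and \eqref{crude} to the second. For $q\ge q_1(\lambda_0,T,L,A)$ this gives $\alpha_n^2\le L^2(t/T)^q+\lambda_0^2$ in the remaining range. Its contribution is at most $L^2T/q+2\lambda_0T/q$.
\end{enumerate}
Hence $q\sum_nh\alpha_n^2\le L^2T+C\lambda_0+Cq^{-1/2}$ for $q\ge q_1$, uniformly in $d$, $N$ and the problem. By \eqref{alpha_crude} the left side is also at most $C$ for every $q\geq4$. Since $\lambda_0$ is arbitrary, the first bound follows.
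\end{proof}

\subsection{The randomized network and the convergence theorem}

\begin{lemma}\label{lem_features}
Let $q$ be odd, let $t\in[T/q^2,T]$, and let $Q:\bR^d\to\bR^d$ be a polynomial map of degree at most $q$ with $\|Q(\sqrt t\,\cdot)\|_2\le1$. There is a matrix $\theta^\circ$, depending measurably on the hidden weights, such that
\[
\E|\theta^\circ|^2\le C_qd^q,\qquad\E\big\|(\theta^\circ\phi-Q)(\sqrt t\,\cdot)\big\|_2^2\le C_q\Big(\frac1d+\frac{d^q}m\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi$ be a standard normal variable, and put $\chi(s)=\E\tanh^{(q)}(\sqrt{1+s}\,\xi)$. The Fourier formula $\tanh'(x)=\int_0^\infty y\cos(xy)/\sinh(\pi y/2)\,dy$ gives, for odd $q$,
\[
\chi(s)=(-1)^{(q-1)/2}\int_0^\infty\frac{y^q}{\sinh(\pi y/2)}\,e^{-(1+s)y^2/2}\,dy .
\]
So $\chi$ is Lipschitz on $[0,\infty)$ and bounded away from zero on $[0,T]$. Let $\omega$ be a standard Gaussian vector in $\bR^{d+1}$, and let $\mathrm{He}_\alpha$ be the monic Hermite polynomials. For a multi-index with $|\alpha|=q$, Gaussian integration by parts gives
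\[
\E[\mathrm{He}_\alpha(\omega)\tanh(\omega\cdot\hat x)]=\hat x^\alpha\,\chi(|x|^2/d).
\]
Write $Q(x)=\sum_{|\beta|\le q}Q_\beta x^\beta$ and define
\[
c(\omega)=\frac1{\chi(t)}\sum_{|\beta|\le q}d^{|\beta|/2}\,Q_\beta\,\mathrm{He}_{(\beta,\,q-|\beta|)}(\omega).
\]
Then
\[
\bar Q(x):=\E[c(\omega)\tanh(\omega\cdot\hat x)]=Q(x)\,\frac{\chi(|x|^2/d)}{\chi(t)} .
\]
With $\tilde Q=Q(\sqrt t\,\cdot)$, it follows that
\[
\|(\bar Q-Q)(\sqrt t\,\cdot)\|_2\le C_q\|\tilde Q\|_4\,\big\||\cdot|^2/d-1\big\|_4\le C_qd^{-1/2}.
\]

We next bound $c$. The orthonormal Hermite polynomials have modulus at most one at the origin, and at most $(d+1)^l$ of them have degree at most $l$. By the Cauchy--Schwarz inequality,
\[
\sum_{|\beta|=j}|\partial^\beta\tilde Q(0)|^2\le(d+1)^{q-j}\sum_{|\beta|=j}\|\partial^\beta\tilde Q\|_2^2\le(d+1)^{q-j}q^j .
\]
Since $Q_\beta=t^{-|\beta|/2}\partial^\beta\tilde Q(0)/\beta!$ and $t\ge T/q^2$, orthogonality gives
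\[
\E|c(\omega)|^2\le C_q\sum_\beta d^{|\beta|}|Q_\beta|^2\le C_qd^q .
\]
Let $\theta^\circ$ have columns $c(\omega_i)/\sqrt m$. Then $\E|\theta^\circ|^2=\E|c(\omega)|^2$. For each $x$, the vector $\theta^\circ\phi(x)$ is an average of $m$ independent terms with mean $\bar Q(x)$ and second moment at most $\E|c(\omega)|^2$. Both claims follow.
\end{proof}

We can now state the first main theorem.

\begin{theorem}\label{thm_upper}
There are numbers $\kappa_q\to0$, depending only on $q,T,L,A$, such that the following holds for every odd $q\ge5$, every $d\ge1$ and every problem satisfying Assumption \ref{ass}. Run Algorithm \ref{alg} with any batch size $M\ge1$ and with
\[
m=K=d^{q+1},\qquad N=d^2,\qquad\eta=d^{-1/2}.
\]
Then, with the expectation taken over the hidden weights and the training,
\begin{equation}\label{main_upper}
\E[J(\hat\pi)-J^*]\le(1+\kappa_q)\frac{L^2T}{2q}+C_q\,d^{-1/4}.
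\end{equation}
For $M=1$ the algorithm makes at most $2d^{q+3}$ queries, and uses $\mathcal O(d^{2q+5})$ arithmetic operations, elementary function evaluations and random draws.
\end{theorem}

\begin{proof}
The left side is at most $2R^2T$, so we may assume $d\ge q$, and then $N\ge q^2$. Take $Q_n$ and $\alpha_n$ from Lemma \ref{lem_poly}. Put $\theta_n^\circ=0$ if $t_n<T/q^2$. Otherwise take $\theta_n^\circ$ from Lemma \ref{lem_features}, applied to $Q_n/C$ and multiplied by $C$. By the triangle inequality and \eqref{crude}, the numbers in Theorem \ref{thm_oracle} satisfy $a_n\le\alpha_n+\beta_n$, where
\[
\beta_n=C\big\|(\theta_n^\circ\phi-Q_n)(\sqrt{t_n}\,\cdot)\big\|_2^{3/4}+r_n,\qquad
\E\beta_n^2\le C_q\Big(d^{-3/4}+\frac{d^q}{\eta K}+\eta\Big)\le C_qd^{-1/2}.
\]
Take the $L^2$ norm of \eqref{oracle} with respect to the hidden weights, and use \eqref{poly_bounds} and $dh=T/d$. This gives
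\[
\big(2\,\E[J(\hat\pi)-J^*]\big)^{1/2}\le\Big((1+\kappa_q')\frac{L^2T}q\Big)^{1/2}+Cq^{-3/4}+C_qd^{-1/4}.
\]
Since $q^{-3/4}=o(q^{-1/2})$, squaring proves \eqref{main_upper}. For $M=1$, each of the $K$ iterations makes $N+1$ queries and takes $\mathcal O(Ndm)$ operations.
\end{proof}

\section{Examples and lower bounds}
We give two families of examples. The first shows that the leading term in Theorem \ref{thm_upper} cannot be improved by any method. The second shows what can happen when the diffusion is controlled. We then return to equation \eqref{hjb_intro}. In this section $c$ denotes positive constants that may depend on $q,\eps,T,L,A$, but not on $d$.

\subsection{Example 1, uncontrolled diffusion}
Take $b=0$, $f=0$ and $B=I$. All problems then share the dynamics $dX_t=u_t\,dt+dW_t$, so every controller can be identified with one element of $\mathcal U$. We use the following consequence of \cite[Proposition 1]{Le}: for $u\in\mathcal U$, the variable $X_T/\sqrt T$ has a density $\varrho_u$ with respect to $\gamma$, and
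\begin{equation}\label{entropy}
\int\varrho_u\log\varrho_u\,d\gamma\le\frac12\,\E\int_0^T|u_t|^2dt .
\end{equation}

\begin{theorem}\label{thm_lower}
Let $q\ge2$ be an integer and let $0<\eps<L^2T/(2q)$. For all sufficiently large $d$,
\[
\sQ(d,\eps)\ge c\,d^{q-2},\qquad\sS(d,\eps)\ge c\,d^q .
\]
Both bounds already hold for the subclass of $\cP_d$ with $b=0$, $f=0$ and $B=I$.
\end{theorem}

\begin{proof}
\emph{Step 1: a random polynomial.} Let $p=\binom dq$. Let $a=(a_I)$ be indexed by the $q$-element subsets of $\{1,\dots,d\}$, with independent centred Gaussian entries of variance $1/p$. Put
\[
U_a(z)=\sum_Ia_Iz^I,\qquad z^I=\prod_{i\in I}z_i,\qquad\Gamma_a=|\nabla U_a|^2/q .
\]
The tensor $D^qU_a$ is constant. For unit vectors $y_1,\dots,y_q$, the variable $D^qU_a[y_1,\dots,y_q]$ is a centred Gaussian with variance at most $q!/p$. The unit sphere has a $1/(2q)$-net with at most $(1+4q)^d$ points, and $\|D^qU_a\|$ is at most twice the largest absolute value of the tensor on $q$-tuples from this net. A union bound, and Chebyshev's inequality for $|a|^2$, show that with probability tending to one
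\[
\|D^qU_a\|\le C_qd^{(1-q)/2},\qquad\big||a|^2-1\big|\le d^{-1/4}.
\]
Call such an $a$ \emph{good}. All limits below are as $d\to\infty$. They hold along every sequence of good vectors, and hence uniformly over them. By homogeneity, a good $a$ satisfies
\begin{equation}\label{tensor}
\|D^jU_a(z)\|\le C_q\,d^{(1-j)/2}\big(|z|/\sqrt d\big)^{q-j},\qquad1\le j\le q .
\end{equation}
We have $\int\Gamma_a\,d\gamma=|a|^2$. By \eqref{tensor} and the Gaussian Poincar\'e inequality, $\Gamma_a$ has variance at most $C_q/d$. So $\|\Gamma_a-1\|_2\to0$.

This implies asymptotic normality, by the argument of \cite{NO}. Since $qU_a=z\cdot\nabla U_a-\Delta U_a$, integration by parts shows that $\Psi(s)=\int e^{isU_a}d\gamma$ satisfies
\[
\Psi'(s)=-s\int e^{isU_a}\Gamma_a\,d\gamma=-s\Psi(s)+o(1),
\]
locally uniformly in $s$. Hence the law of $U_a$ under $\gamma$ converges to that of a standard normal variable $\xi$. Also $\|U_a\|_4\le C_q$.

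\emph{Step 2: the terminal cost.} Choose $\varsigma,\iota>0$ with $\eps<\varsigma^2/2$ and $\varsigma^2q(1+2\iota)<L^2T$. Put $\kappa=(\varsigma^2/2-\eps)/4$. Let $\tau$ be smooth, with $\tau(y)=y$ for $|y|\le\frac12$, $|\tau|\le1$, $0\le\tau'\le1$ and $\tau''$ bounded. Let $\vartheta:\bR\to[0,1]$ be smooth, equal to one on $(-\infty,1+\iota]$ and to zero on $[1+2\iota,\infty)$. For a constant $\Lambda$ to be chosen, set $\tau_\Lambda(y)=\Lambda\tau(y/\Lambda)$ and
\[
G_a(z)=\tau_\Lambda\big(\varsigma U_a(z)\big)\,\vartheta\big(\Gamma_a(z)\big)\,\vartheta\big(|z|^2/d\big),\qquad g_a(x)=G_a(x/\sqrt T).
\]
The function $g_a$ is smooth and compactly supported, and $|g_a|\le\Lambda$.

On the ball $|z|^2\le(1+2\iota)d$, estimate \eqref{tensor} shows that $\nabla U_a$ is bounded. It also shows that $D^2U_a$ and the first two derivatives of both cutoff factors are $\mathcal O(d^{-1/2})$ there. On the support of $G_a$ we have $|\nabla U_a|^2\le q(1+2\iota)$. Therefore
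\[
|\nabla g_a|\le\varsigma\sqrt{q(1+2\iota)/T}+o(1),\qquad\|D^2g_a\|\le L^2\sup|\tau''|/\Lambda+o(1).
\]

Write $J_a$ for the cost with terminal function $g_a$. Here $V=-\log P_{T-t}e^{-g_a}$ solves \eqref{hjb}, and so $J_a^*=-\log\int e^{-G_a}d\gamma$. Both cutoff factors equal one on a set whose $\gamma$-measure tends to one. By Step 1,
\[
J_a^*\to-\log\E e^{-\tau_\Lambda(\varsigma\xi)},\qquad\|G_a-\varsigma U_a\|_2\to\big(\E|\tau_\Lambda(\varsigma\xi)-\varsigma\xi|^2\big)^{1/2}.
\]
As $\Lambda\to\infty$, the first limit tends to $-\varsigma^2/2$, and the second is $\mathcal O(e^{-c\Lambda^2})$. We can therefore fix $\Lambda$ such that, for large $d$ and every good $a$, the function $g_a$ satisfies Assumption \ref{ass} and
\begin{equation}\label{choice}
J_a^*\le-\eps-3\kappa,\qquad e^{\Lambda+1}\|G_a-\varsigma U_a\|_2\le\kappa .
\end{equation}

\emph{Step 3: a near-optimal control is correlated with $a$.} For $u\in\mathcal U$, put
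\[
\bar\varrho_u=\min(\varrho_u,e^{\Lambda+1}),\qquad y(u)=\Big(\int z^I\bar\varrho_u\,d\gamma\Big)_I\in\bR^p .
\]
The monomials $z^I$ are orthonormal, so $|y(u)|\le e^{\Lambda+1}$. For $r\ge0$ we have $r\log r-r+1\ge\Lambda(r-e^{\Lambda+1})_+$. Together with \eqref{entropy}, $|G_a|\le\Lambda$ and \eqref{choice}, this gives, for good $a$,
\[
J_a(u)\ge\Lambda\int(\varrho_u-\bar\varrho_u)\,d\gamma+\int G_a\varrho_u\,d\gamma\ge\int G_a\bar\varrho_u\,d\gamma\ge\varsigma\,a\cdot y(u)-\kappa .
\]
Consequently, for good $a$,
\begin{equation}\label{correlation}
J_a(u)\le J_a^*+\eps+\kappa\quad\Longrightarrow\quad a\cdot y(u)\le-\kappa/\varsigma .
\end{equation}

\emph{Step 4: storage.} For fixed $u$, the variable $a\cdot y(u)$ is a centred Gaussian with variance at most $e^{2\Lambda+2}/p$. So the right side of \eqref{correlation} holds with probability at most $e^{-cp}$. If $\mathcal C$ contains an $\eps$-optimal control for every good $a$, then $\#\mathcal C\cdot e^{-cp}\ge\bP(a\text{ is good})\ge\frac12$. Since $p\ge(d/q)^q$, the bound on $\sS$ follows.

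\emph{Step 5: queries.} Consider a method with $\mathsf n$ queries and expected suboptimality at most $\eps$ on the subclass. Run it on $g_a$, extending it arbitrarily to answers that no problem of the subclass produces. Let $\hat u$ be its output.

The answer to a query at $\sqrt T z$ is a function of $U_a(z)$, $\nabla U_a(z)$ and $D^2U_a(z)$. These are at most $3d^2$ linear functionals of $a$. Put $r=3d^2\mathsf n$. If $r\ge p$ we are done, so let $r<p$. By Gram--Schmidt orthogonalization, revealing extra functionals if necessary, we may suppose that the method observes $a\cdot o_1,\dots,a\cdot o_r$. Here the $o_i$ are orthonormal, and each is determined by the random seed and the earlier observations.

By induction and rotation invariance, these observations are independent centred Gaussians of variance $1/p$. Given them and the seed, the component of $a$ orthogonal to $o_1,\dots,o_r$ is a centred Gaussian with covariance at most $I/p$, while $y(\hat u)$ is determined. Hence
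\[
\E\big(a\cdot y(\hat u)\big)^2\le e^{2\Lambda+2}\,\frac{r+1}p .
\]
On the other hand, for each good $a$, Markov's inequality shows that $\hat u$ is $(\eps+\kappa)$-optimal with probability at least $\kappa/(\eps+\kappa)$. By \eqref{correlation},
\[
\E\big(a\cdot y(\hat u)\big)^2\ge\frac12\cdot\frac\kappa{\eps+\kappa}\cdot\frac{\kappa^2}{\varsigma^2}.
\]
Thus $3d^2\mathsf n+1\ge cp$, which proves the bound on $\sQ$.
\end{proof}

Combining the two bounds gives the second main theorem.

\begin{theorem}\label{thm_sharp}
Fix $T,L,A>0$, and let $\mathsf K$ be either $\sQ$ or $\sS$ for the class of Assumption \ref{ass}. Then
\[
\lim_{\eps\downarrow0}\ \eps\,\liminf_{d\to\infty}\frac{\log\mathsf K(d,\eps)}{\log d}
=\lim_{\eps\downarrow0}\ \eps\,\limsup_{d\to\infty}\frac{\log\mathsf K(d,\eps)}{\log d}
=\frac{L^2T}2 .
\]
The same holds for the subclass with $b=0$, $f=0$ and $B=I$. The upper bounds are attained by Algorithm \ref{alg}, with rounded weights in the case of $\sS$.
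\end{theorem}

\begin{proof}
For the lower bounds, apply Theorem \ref{thm_lower} with $q=\lceil L^2T/(2\eps)\rceil-1$.

For the upper bounds, fix $\iota>0$, and let $q$ be the least odd integer with $q\ge(1+\iota)L^2T/(2\eps)$. For small $\eps$ we have $q\ge5$ and $\kappa_q<\iota$. By Theorem \ref{thm_upper} there is then $\eps'<\eps$ such that $\E[J(\hat\pi)-J^*]\le\eps'$ on all of $\cP_d$, for large $d$. This gives $\sQ(d,\eps)\le2d^{q+3}$.

It remains to count bits. The trained weights satisfy $|\hat\theta_n|\le2R\eta K$, and $\sum_i|\omega_i|^2\le dm(d+1)$ with probability at least $1-1/d$. So each problem admits a network whose weights are bounded by $d^{C_q}$ and whose suboptimality is at most $\eps'/(1-1/d)$. This network has at most $3d^{q+4}$ weights, the hidden ones included. Rounding each of them to $C_q\log d$ binary digits changes the feedback by at most $(1+|x|)/d$.

Since $\E(1+|X_t|)^2\le Cd$, the two closed-loop laws have relative entropy at most $C/d$. By \eqref{gap} and Pinsker's inequality, as in Step 3 of the proof of Theorem \ref{thm_oracle}, the cost changes by at most $Cd^{-1/2}$. Thus $\sS(d,\eps)\le C_qd^{q+4}\log d$ for large $d$. Let $\eps\downarrow0$, and then $\iota\downarrow0$.
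\end{proof}

The limit does not involve $A$. In particular, a small bound on the Hessian of $g$ does not lower the leading term of the exponent, and a bounded nonlinear drift or a running cost does not raise it.

\subsection{Example 2, controlled diffusion}
Let $r$ be the largest integer with $r+2r^3\le d$. Write $x'$ for the first $r$ coordinates of $x$. Among the other coordinates choose $2r$ disjoint blocks of size $r^2$, and let $E_1,\dots,E_{2r}$ be the orthogonal projections onto them. Consider
\begin{equation}\label{vol}
dX_t=\sigma(u_t)\,dW_t,\quad X_0=0,\qquad\sigma(u)=I+\sum_{i=1}^{2r}u_iE_i,\qquad J(u)=\E\Big[\frac12\int_0^T|u_t|^2dt+g(X_T)\Big].
\end{equation}
The controls are progressively measurable, with values in $\{u\in[0,\infty)^{2r}:|u|\le1\}$. Then $I\preceq\sigma(u)\preceq2I$ and $\|\sigma(u)-\sigma(\tilde u)\|\le|u-\tilde u|$. These bounds are in operator norm; the Lipschitz constant of $\sigma$ in Frobenius norm grows with $d$.

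\begin{theorem}\label{thm_diffusion}
Fix any $\eps>0$, and let $d$ be sufficiently large. Suppose that $\mathcal C$ contains an $\eps$-optimal control of \eqref{vol} for every terminal cost $g$ allowed by Assumption \ref{ass}. Then $\log\#\mathcal C\ge\exp(cd^{1/3})$.
\end{theorem}

\begin{proof}
We reward the controller for looking up the early noise in a random table and writing the entry into the variances of the blocks. Put $\Lambda=2\eps+T$ and $\delta=\frac12\E|W^1_{T/2}|$. Choose $s>0$ with $\Lambda/\sqrt s\le L$ and $2\Lambda/s\le A$. Define $w(x)\in\{0,1\}^{2r}$ by
\[
w_i(x)=1\iff r^{-2}|E_ix|^2>T+s+\frac T{2\sqrt{2r}} .
\]
For a table $\theta:\{\pm1\}^r\to\{0,1\}^{2r}$, let
\[
O_\theta=\bigcup_{z\in\{\pm1\}^r}\big\{x:\ z\cdot x'\ge\delta r,\ w(x)=\theta(z)\big\},\qquad g_\theta=-\Lambda P_s\mathbf 1_{O_\theta}.
\]
Differentiating the heat kernel shows that $g_\theta$ is allowed by Assumption \ref{ass}. Let $\tilde X=X_T+\sqrt s\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Then $\E g_\theta(X_T)=-\Lambda\bP(\tilde X\in O_\theta)$.

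We first bound the optimal cost. Use $u=0$ up to time $T/2$. Let $z$ be the vector of signs of $X'_{T/2}$, and use $u=\theta(z)/\sqrt{2r}$ afterwards. The control cost is at most $T/4$. By the law of large numbers, $z\cdot\tilde X'\ge\delta r$ with probability tending to one.

Given $z$, the coordinates of $\tilde X$ in block $i$ are independent centred Gaussians. Their variance is $T+s$ if $\theta_i(z)=0$, and lies between $T+s+T/\sqrt{2r}$ and $3T+s$ otherwise. A chi-square variable with $l$ degrees of freedom satisfies $\bP(|\chi^2_l/l-1|\ge y)\le2e^{-ly^2/8}$ for $0<y<1$. Hence $\bP(w(\tilde X)\ne\theta(z))\le4re^{-cr}$. It follows that $J^*\le T/4-\Lambda(1-o(1))$, uniformly in $\theta$. Since $T/4+\eps\le\Lambda/2$, every $\eps$-optimal control satisfies $\bP(\tilde X\in O_\theta)\ge\frac14$ when $d$ is large.

Now fix a control, and draw the entries $\theta(z)$ independently and uniformly. The first $r$ coordinates are uncontrolled, so for each fixed $z$,
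\[
\bP(z\cdot\tilde X'\ge\delta r)\le p_0:=\exp\Big(-\frac{\delta^2r}{2(T+s)}\Big).
\]
The variables $\xi_z=\bP(z\cdot\tilde X'\ge\delta r,\ w(\tilde X)=\theta(z)\mid\theta)$ are independent, lie in $[0,p_0]$, and have mean at most $4^{-r}p_0$. Therefore
\[
\E\exp\Big(\sum_z\xi_z/p_0\Big)\le(1+2\cdot4^{-r})^{2^r}\le e .
\]
Since $\bP(\tilde X\in O_\theta\mid\theta)\le\sum_z\xi_z$, the fixed control is $\eps$-optimal for at most a fraction $\exp(1-1/(4p_0))$ of the tables. Thus $\log\#\mathcal C\ge1/(4p_0)-1$. As $r$ is of order $d^{1/3}$, the claim follows.
\end{proof}

\subsection{The high dimensional HJB equation}
Equation \eqref{hjb_intro} corresponds to the dynamics $dX_s=2\sqrt\lambda\,\alpha_s\,ds+\sqrt2\,dW_s$ and the cost $\E[\int_0^T|\alpha_s|^2ds+g(X_T)]$. Put $t=2s$ and $u_t=\sqrt\lambda\,\alpha_{t/2}$, and multiply the cost by $\lambda$. We obtain the setting of Example 1, with horizon $2T$, terminal cost $\lambda g$ and accuracy $\lambda\eps$. By Theorem \ref{thm_sharp}, for $X_0=0$ and terminal costs as in Assumption \ref{ass}, both complexities of this problem are
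\[
d^{\,(1+o(1))\,\lambda L^2T/\eps},
\]
with the same order of limits. The nonconvex benchmark cost $g(x)=\log((1+|x|^2)/2)$ of \cite{EHJ} satisfies Assumption \ref{ass} with $L=1$ and $A=2$, so Theorem \ref{thm_upper} applies to it after the same rescaling. An individual cost such as this one may be much easier than the worst case.

\section{Conclusion and future outlook}
For drift control under Assumption \ref{ass}, sample-wise training of a clipped randomized network reaches any fixed accuracy, in expectation, in time polynomial in the dimension. Its numbers of queries and of stored bits have the smallest possible exponent, to leading order as $\eps\to0$. In this worst-case sense nothing is lost by freezing the hidden layer. The same theorem shows that no method is polynomial in both $d$ and $1/\eps$ on this class, so some further restriction on the data, such as those in \cite{GH,FL,JW}, is necessary for bounds of that kind.

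Our results are asymptotic. We have not tracked the constants $C_q$, and the theorems make no numerical prediction at $d=100$. The exponent in our operation count is asymptotically twice the query exponent, and we do not know whether this factor can be removed. It also remains open whether the upper bound holds without clipping, and whether it extends to Lipschitz drifts whose Euclidean norm grows with $d$.

\section{Appendix}
Proof for \textbf{Proposition \ref{prop_hjb}}.
\begin{proof}
For a bounded scalar or vector valued function $\varphi$ and a unit vector $e$,
\begin{equation}\label{smoothing}
|\partial_eP_s\varphi|\le s^{-1/2}\sup|\varphi| .
\end{equation}
Let $\vartheta$ be smooth and compactly supported, with $\vartheta(y)=\frac12|B^Ty|^2$ for $|y|\le R+1$. Put $H_0(x,y)=b(x)\cdot y-\vartheta(y)$, and consider the equation
\[
v(t,\cdot)=P_{T-t}\nabla g+\int_t^T\Big(P_{s-t}\nabla f+\nabla P_{s-t}\big[H_0(\cdot,v(s,\cdot))\big]\Big)ds .
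\]
By \eqref{smoothing}, the right side is a contraction on bounded continuous functions for the norm $\sup_{t,x}e^{-\beta(T-t)}|v(t,x)|$, when $\beta$ is large. The derivative of order $l$ of $H_0(\cdot,v)$ equals $\partial_yH_0\,D^lv$ plus terms that contain only lower derivatives of $v$. By induction on $l$, the same estimate bounds each spatial derivative uniformly along the Picard iterates started at zero. These bounds may depend on $d$.

The fixed point is therefore smooth in $x$ with bounded derivatives, and the equation shows that it is of class $C^{1,2}$. It is the gradient of
\[
V(t,\cdot)=P_{T-t}g+\int_t^TP_{s-t}\big[f+H_0(\cdot,v(s,\cdot))\big]ds,
\]
so $Dv$ is symmetric, and
\[
\partial_tv+\tfrac12\Delta v+Dv\,\partial_yH_0(\cdot,v)+Db^Tv+\nabla f=0 .
\]
It\^o's formula along the diffusion with drift $\partial_yH_0(x,v(t,x))$ gives
\[
\sup_x|v(t,x)|\le L+A\int_t^T\big(1+\sup_x|v(s,x)|\big)ds .
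\]
By Gronwall's inequality, $|v|\le R$. The truncation is therefore inactive, $V$ solves \eqref{hjb}, and \eqref{mild} holds.

Let $y(t)=\sup_x\|Dv(t,x)\|$. Then $|S(t,\cdot)|\le A(1+R)+(A+R)y(t)$. By \eqref{mild} and \eqref{smoothing},
\[
y(t)\le A+C\int_t^T(s-t)^{-1/2}(1+y(s))\,ds .
\]
Multiply by $e^{-\beta(T-t)}$, where $C\sqrt{\pi/\beta}=\frac12$, and take the supremum over $t$. This gives $y\le C$, and hence $|S|\le C$. For $t\le s$ we have $|v(t,\cdot)-P_{s-t}v(s,\cdot)|\le C(s-t)$ and $\E|W_{s-t}|\le\sqrt{d(s-t)}$. The last bound in \eqref{vbounds} follows.

Finally, It\^o's formula for $V(t,X_t)$ and \eqref{hjb} give
\[
J(u)=V(0,0)+\frac12\,\E\int_0^T|u_t+B^Tv(t,X_t)|^2dt .
\]
The feedback $u^*$ is bounded and Lipschitz in $x$. It therefore generates an element of $\mathcal U$, for which the integral vanishes. This proves $J^*=V(0,0)$ and \eqref{gap}.
\end{proof}

\noindent Proof for \textbf{Proposition \ref{prop_density}}.
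\begin{proof}
Put $\tilde\beta_r=\beta_l(W_{t_l})$ for $r\in[t_l,t_{l+1})$, and let
\[
\mathcal L_t=\exp\Big(\int_0^t\tilde\beta_r\cdot dW_r-\frac12\int_0^t|\tilde\beta_r|^2dr\Big).
\]
Write $t=t_n$. By Girsanov's theorem the density exists, and $\varrho(W_t/\sqrt t)=\E[\mathcal L_t\mid W_t]$. Hence $\|\varrho\|_4^4\le\E\mathcal L_t^4\le e^{6(A+R)^2T}$. This also proves the second claim for $s\ge1$.

Let $s<1$, $\tau=\sqrt s$ and $t'=(1-\tau)t$. Define $\varrho'$ and $\tilde\varrho$ by
\[
\varrho'(W_t/\sqrt t)=\E[\mathcal L_{t'}\mid W_t],\qquad\tilde\varrho(W_{t'}/\sqrt{t'})=\E[\mathcal L_{t'}\mid W_{t'}].
\]
Since $d\mathcal L=\mathcal L\,\tilde\beta\cdot dW$, we have $\|\varrho-\varrho'\|_2^2\le\E|\mathcal L_t-\mathcal L_{t'}|^2\le C\tau$. The variables $\mathcal L_{t'}$ and $W_t$ are conditionally independent given $W_{t'}$. So \eqref{mehler} gives $\varrho'=\sum_j(1-\tau)^{j/2}\tilde\varrho_j$, where $\|\tilde\varrho\|_2\le C$. Using $j(1-\tau)^j\le1/\tau$, we get
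\[
\E|\varrho'(\zeta)-\varrho'(\zeta^s)|^2=2\sum_j(1-e^{-sj})(1-\tau)^j\|\tilde\varrho_j\|_2^2\le\frac{Cs}\tau .
\]
Therefore $\E|\varrho(\zeta)-\varrho(\zeta^s)|^2\le C(\tau+s/\tau)\le C\sqrt s$.
\end{proof}

\end{document}
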